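# Asymptotically Optimal Hospital-level Demand Intervals from Hospital and Regional Census Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DICE method of Yang, Zhang, Glynn and Scheinker converts a regional forecast into a prediction interval for one hospital. It assigns patients to hospitals afresh each day. In reality patients stay, and the resulting dependence is governed by admissions and lengths of stay that census data do not report. We assume that each patient goes to the hospital independently with a fixed probability, and ask what this missing information costs. For any pattern of stays, we bound the distance from the law of future hospital demand, given the entire past census, to a translated Poisson law whose variance is proportional to an electrical conductance. We estimate the length-of-stay distribution from the two census curves with no model for admissions or discharges, at a rate that is minimax when the hospital's census is large. We then assume that lengths of stay are iid and aperiodic with a finite third moment, and that admissions on the target day are comparable to their peak. Given the regional counts through the target day, our forecast matches an oracle that knows the hospital's share and every admission and discharge date in the region, as patient volume and turnover grow. Its intervals are asymptotically conditionally calibrated and asymptotically shortest.

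## 1 Introduction

Regional epidemic forecasts have to be translated into beds at particular hospitals. DICE [1] does so from two daily series, the regional census and the hospital's census. It estimates the hospital's share and builds a Poisson interval around that share of the regional forecast. It places almost no restriction on the epidemic curve.

The interval does not ask whether the hospital is unusually full today. Suppose that a region has 100 patients every day, that a hospital's share is 20%, and that it has 28 patients tonight. If every stay lasts one day, tomorrow's census has mean 20 and standard deviation 4. If stays last a month, tomorrow's census will be close to 28. The regional curve is the same in both cases. Indeed, every census curve can be produced by one-day stays.

It may therefore seem that a conditional forecast requires either patient records or a model of the epidemic. We show that, asymptotically, it requires neither. The hospital is a random sample of the region's patients, and its deviation from its expected share lasts as long as the patients who caused it. Subtracting the expected share removes the epidemic curve and leaves a signal that carries the lengths of stay.

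Our contributions are the following. All assume a constant share and independent assignment of patients.

- For every pattern of stays, we give a finite-sample translated Poisson approximation to the law of future hospital demand given its entire past (Theorem 1). Its parameters come from an electrical network whose nodes are days and whose resistors are patients.
- For every pattern of stays, we estimate the length-of-stay distribution with uniform error of order $\sqrt{\log\tau/\tau}$, plus a term that matters only for very small hospitals (Theorem 2). Here the *turnover* $\tau$ is the number of patients divided by the peak census. For large hospitals the rate cannot be improved (Theorem 3).
- Under the further assumptions listed in the abstract, we prove that a forecast computed from census counts matches the oracle in total variation (Theorem 4). If stays are bounded and recent admissions are also comparable to the peak, its rate is optimal up to logarithms.

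Proofs are in the Appendix.

## 2 Literature

Bed occupancy is commonly modeled by an infinite-server queue. Its marginal laws are given in [2] and its Gaussian limits in [3]. Such limit theorems do not control conditional laws given a growing past. Existing predictions use a specified service model together with the elapsed stays of current customers [4], or with the current count under Poisson arrivals [5]. Rave and Kauermann [6] infer ICU inflows and outflows from occupancy through a Skellam regression model.

For stationary Poisson arrivals, the service distribution can be estimated by differencing the autocovariance of the queue length [7, 8, 9]. Goldenshluger and Koops [10] treat nonstationary Poisson arrivals with a known rate function. Our estimator applies the differencing idea to the residual between two censuses, which removes the need for an arrival model. Cancelling a shared signal in this way resembles the two-reporter experiment of [11]. Recovering flows from covariances of counts goes back at least to [12].

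The proof of Theorem 1 combines standard facts about electrical networks [13] with the Stein–Chen method [14]. See [15] for translated Poisson approximation and [16] for a different use of Stein's method in conditional limit theorems. Bracketing the full past between a finite window and a window with revealed initial state follows Birch [17]. We know of no earlier oracle guarantee for census forecasts when both the admissions and the length-of-stay distribution are unknown.

## 3 Setting

Days are integers, today is day $0$, and the target is day $r\ge1$. Patient $k$ occupies a bed on the days $I_k=\{s_k,\dots,d_k-1\}$ and has length of stay $L_k=d_k-s_k\ge1$. We call the finite list of stays the *register*.

Each patient has a label $\xi_k$, equal to 1 if the patient goes to the given hospital and 0 otherwise. The labels are iid Bernoulli($p$), with $0<p<1$, and are independent of the register. The two censuses are
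$$N_t=\sum_k \mathbf 1_{I_k}(t),\qquad A_t=\sum_k\xi_k\mathbf 1_{I_k}(t).$$
As in [1], $A_t$ is binomial given $N_t$. The daily independence assumed there corresponds to $L_k\equiv1$. Put $v=p(1-p)$, $\eta_k=\xi_k-p$ and $R_t=A_t-pN_t$.

We observe $(A_t,N_t)$ for $-n\le t\le0$. Until Section 7 we also take the regional counts $N_1,\dots,N_r$ as given. Our benchmark is the *oracle forecast*
$$\Pi=\text{the law of }A_r\text{ given the register and }(A_t:t\le0).$$
The oracle knows $p$ and all past and future stays in the region, but it does not see individual labels.

We write $d_{\rm TV}$ for total variation distance and $\mathcal T(\mu,\sigma^2)$ for the law of $\lfloor\mu-\sigma^2\rfloor+\mathcal P(\sigma^2)$, where $\mathcal P(\sigma^2)$ is Poisson with mean $\sigma^2$. The positive constants $C,c$ may change from line to line. They are universal unless stated otherwise.

## 4 Prediction Intervals with Known Patient Flows

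Fix the register and an integer window $w\ge1$. A *potential* is a function $\phi:\mathbb Z\to\mathbb R$ that is constant on $t\le-w$, equals 1 on $1\le t\le r$, and equals 0 on $t>r$. Define
$$\mathcal E(\phi,\psi)=\sum_k\big(\phi(s_k)-\phi(d_k)\big)\big(\psi(s_k)-\psi(d_k)\big),\qquad \mathcal E(\phi)=\mathcal E(\phi,\phi).$$
The minimum $\mathcal C$ of $\mathcal E$ over potentials is an effective conductance. Each patient is a unit resistor joining the admission day to the discharge day.

*Algorithm 1.*

1. Minimize $\mathcal E$ over potentials by solving a linear system in $w+1$ unknowns. Truncate the minimizer $\phi$ to $[0,1]$, which does not increase $\mathcal E$.
2. Compute
$$\mu=pN_r+\sum_{t=-w}^0\big(\phi(t+1)-\phi(t)\big)(A_t-pN_t),\qquad \sigma^2=v\,\mathcal C.$$
3. Return $\mathcal T(\mu,\sigma^2)$ and the interval between its $\delta/2$ and $1-\delta/2$ quantiles.

**Theorem 1.** *Let $\beta_w=w^{-2}\sum_k|I_k\cap[-w,-1]|^2$. For every register and all $p,r,w$ with $\mathcal C>0$,*
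$$\mathbb E\,d_{\rm TV}\big(\Pi,\mathcal T(\mu,\sigma^2)\big)\le C\Big(\frac{w^2}{\sigma}+\sqrt{\frac{\beta_w}{\mathcal C}}\Big).\tag{4.1}$$

The bound does not grow with the length of the history. When it is small, no use of the past census, however nonlinear, improves appreciably on Algorithm 1.

For illustration, suppose that the number of patients present on both days $t$ and $u$ is $N\rho^{|t-u|}$, as holds on average for steady admissions and geometric stays. Then $\mu=pN+\rho^r(A_0-pN)$ and $\sigma^2=vN(1-\rho^{2r})$. With a mean stay of ten days, $\sigma$ is 44% of the binomial standard deviation at $r=1$ and 88% at $r=7$.

## 5 Estimating Lengths of Stay from Census Counts

Again fix an arbitrary register. Let $m\ge1$ stays meet $[-n,0]$, and let $S_m(h)$ be the fraction of them with $L_k>h$. Put
$$M=\max_{-n\le t\le0}N_t,\qquad \tau=m/M,\qquad \ell=1+\log\tau .$$
Neither $m$ nor $p$ is known to the following algorithm.

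*Algorithm 2.* Read $A_t$ and $N_t$ as 0 outside $[-n,0]$.

1. Compute $V=\sum_t|N_t-N_{t-1}|$ and $\tilde p=V^{-1}\sum_t\operatorname{sgn}(N_t-N_{t-1})(A_t-A_{t-1})$.
2. Let $t_*$ be the first day with $N_{t_*}=M$. Let $\bar p$ be the point nearest to $\tilde p$ in the interval
$$J=\Big\{q\ge0:\big|\sqrt{qM}-\sqrt{A_{t_*}}\big|\le\sqrt{2\log(V/M)}\Big\}.$$
3. With $\hat R=A-\bar pN$, compute $\hat Q(h)=\sum_t\hat R_t(\hat R_{t+h}-\hat R_{t+h+1})$ for $h\ge0$.
4. Return $\hat S(h)=\min_{0\le i\le h}[\hat Q(i)/\hat Q(0)]^+$. If $\hat Q(0)=0$, return $\mathbf 1\{h=0\}$.

**Theorem 2.** *For every register and every $p\le1/2$,*
$$\mathbb E\sup_{h\ge0}|\hat S(h)-S_m(h)|\le C\Big(\sqrt{\frac{\ell}{\tau}}+\frac{\ell}{\sqrt{pm}}\Big).\tag{5.1}$$

The first term dominates once $pM\ge\ell$, and then the bound does not depend on the share. Lengths of stay may drift over time, depend on regional congestion, or be chosen by an adversary who does not see the labels.

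**Theorem 3.** *Suppose that daily admissions are iid Poisson with mean $\lambda$, and that lengths of stay are iid, independent of admissions, with $S(h)=P(L>h)$. Let $p\le1/2$ and $\lambda$ be known, with $p\lambda\ge\sqrt n$. If $n$ exceeds a universal constant, then for every estimator $\tilde S$ based on $(A_t,N_t)_{-n\le t\le0}$ there is a law with $\mathbb EL\le2$ for which*
$$\mathbb E\sup_h|\tilde S(h)-S(h)|\ge c\sqrt{\log n/n}.$$

In this model $\tau$ is of order $n$, and $\mathbb E\|S_m-S\|_\infty=O(n^{-3/4})$. Thus the first term of (5.1) is sharp, including its logarithm. In this range, knowing the arrival process does not improve the worst-case rate.

## 6 Prediction Intervals with Unknown Patient Flows

We now estimate the network of Section 4.

*Algorithm 3.* Choose $w$ and put $H=w^4$. Read counts before day $-n$ as 0.

1. Compute the share estimator of [1], $\hat p=\sum_{t=-n}^0A_t/\sum_{t=-n}^0N_t$. Compute $\hat S$ by Algorithm 2, and reset $\hat S(h)=0$ for $h\ge H$.
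2. Solve the triangular system $\sum_{s=-3H}^t\hat a_s\hat S(t-s)=N_t$, for $-3H\le t\le r$.
3. Form a weighted register in which the stay with admission day $s$ and length $h$ has weight $[\hat a_s]^+(\hat S(h-1)-\hat S(h))$.
4. Run Algorithm 1 with this register's energy, the share $\hat p$, and the actual counts. Call the output $\hat\Pi=\mathcal T(\hat\mu,\hat\sigma^2)$ and $\hat I$.

We make the following assumptions.

- **(A1)** The daily numbers of admissions $a_t$ are arbitrary integers in $[0,\lambda]$, finitely many of them nonzero.
- **(A2)** The lengths of stay are iid copies of $L$, where $\mathbb EL^3<\infty$ and the possible values of $L$ have greatest common divisor 1.
- **(A3)** For a constant $\kappa\ge3$, we have $1/\kappa\le p\le1/2$ and $a_r\ge\lambda/\kappa$.

Admissions may surge, oscillate or vanish for long periods. Assumption (A3) restricts attention to target days that are busy relative to the peak. Accuracy is governed by
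$$T=\min\Big(\lambda,\ \frac1\lambda\sum_{t=-n}^0a_t\Big).$$

**Theorem 4.** *Assume (A1)–(A3) and $T\ge3$. Here $C$ depends only on $\kappa$, $r$ and the law of $L$.*

*(a) For every $w$,*
$$\mathbb E\,d_{\rm TV}(\Pi,\hat\Pi)\le C\big(w^{-1/2}+w^4(\log T/T)^{1/4}\big).$$

*(b) Let $w=\lceil\log^2T\rceil$. If in addition $L$ is bounded and $a_t\ge\lambda/\kappa$ for $-w\le t\le0$, then*
$$\mathbb E\,d_{\rm TV}(\Pi,\hat\Pi)\le C(\log T)^{15}/\sqrt T .$$

*(c) Let $L\equiv1$, $a_t=\lambda$ for $-n\le t\le r$, and $n+1\le\lambda$. Every forecast $\tilde\Pi$ computed from the available counts has $\mathbb E\,d_{\rm TV}(\Pi,\tilde\Pi)\ge c/\sqrt T$ for some $p\in[1/3,1/2]$.*

**Corollary 5.** *Assume (A1)–(A3). Fix $\delta\in(0,1)$, $\kappa$, $r$ and the law of $L$, and let $T\to\infty$ with $w=\lceil\log^2T\rceil$. Then, in probability,*
$$\Pi(\hat I)\to1-\delta,\qquad \frac{|\hat I|}{\min\{|I|:I\subset\mathbb Z,\ \Pi(I)\ge1-\delta\}}\to1 .$$

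## 7 Imperfect Regional Forecasts

Let $\mathcal H$ be the information available today. It contains the observed counts and is contained in the oracle's information. Let $F$ be any $\mathcal H$-measurable probabilistic forecast of $(N_1,\dots,N_r)$, and let $F_*$ be the true conditional law given $\mathcal H$. Average the output of Algorithm 3 over regional paths drawn from $F$, and call the result $\hat\Pi_F$. Then
$$\mathbb E\,d_{\rm TV}\big(P(A_r\in\cdot\mid\mathcal H),\hat\Pi_F\big)\le\mathbb E\,d_{\rm TV}(F_*,F)+\mathbb E\,d_{\rm TV}(\Pi,\hat\Pi).\tag{7.1}$$
To see this, note that $P(A_r\in\cdot\mid\mathcal H)=\mathbb E[\Pi\mid\mathcal H]$ and $\hat\Pi_{F_*}=\mathbb E[\hat\Pi\mid\mathcal H]$. Total variation is convex, and $d_{\rm TV}(\hat\Pi_{F_*},\hat\Pi_F)\le d_{\rm TV}(F_*,F)$.

Admissions may be random here, in which case Theorem 4 is applied conditionally on them. Under its assumptions, passing from the region to the hospital adds a vanishing error to that of the regional forecast.

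## 8 Conclusions

Under (A1)–(A3), the two census series used by DICE asymptotically contain everything that the regional register could contribute to the hospital forecast. The forecast is computed from an autocovariance, a recursion and one linear system.

The results depend on a constant share and on assignment that is independent of length of stay. The forecasting guarantees require large counts, and a hospital that uses its own patients' records may do better than our oracle. We have not optimized the powers of $w$ or evaluated the method on data.

## Appendix

### A.1 Two lemmas

**Lemma 6.** *For a probability mass function $f$ on $\mathbb Z$, let*
$$\varepsilon=\sum_a\big|f(a-1)-f(a)\big(1+(a-\mu)/\sigma^2\big)\big|.$$
*Then $d_{\rm TV}(f,\mathcal T(\mu,\sigma^2))\le C(\sigma\varepsilon+1/\sigma)$. Moreover,*
$$d_{\rm TV}\big(\mathcal T(\mu',\sigma'^2),\mathcal T(\mu,\sigma^2)\big)\le C\big(|\mu'-\mu|+|\sigma'-\sigma|+1\big)/\sigma.\tag{A.1}$$

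*Proof.* We may assume $\sigma\ge1$ and $\varepsilon<\infty$. Let $X+\lfloor\mu-\sigma^2\rfloor$ have law $f$. For bounded $g$, shifting the index of summation gives
$$\big|\mathbb E[\sigma^2g(X+1)-Xg(X)]\big|\le\|g\|_\infty(\sigma^2\varepsilon+1).$$
Taking $g(x)=\mathbf 1\{x\le0\}$ yields $P(X<0)\le\varepsilon+\sigma^{-2}$.

For $B\subset\{0,1,\dots\}$, the Stein–Chen equation
$$\sigma^2g(x+1)-xg(x)=\mathbf 1_B(x)-P(\mathcal P(\sigma^2)\in B),\qquad x\ge0,$$
has a solution with $g(0)=0$ and $\|g\|_\infty\le C/\sigma$ [14, Lemma 1.1.1]. Extend it by zero to $x<0$. The first claim follows.

For (A.1), assume $|\sigma'-\sigma|\le\sigma/2$, since otherwise the bound is trivial. The law $f=\mathcal T(\mu',\sigma'^2)$ has a mean $\mu''$ within 1 of $\mu'$, and $f(a-1)=f(a)(1+(a-\mu'')/\sigma'^2)$. Hence $\varepsilon\le\sigma'|\sigma'^{-2}-\sigma^{-2}|+|\mu''-\mu|/\sigma^2$, and the first claim applies. ∎

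**Lemma 7.** *Let $P$ be the joint mass function of independent Binomial$(m_j,p)$ variables, with $m_j\ge1$. Put $Y_j(x)=(x_j-pm_j)/(vm_j)$. If $\gamma$ has entries in $\{0,\pm1\}$, then*
$$\sum_x\Big|P(x-\gamma)-P(x)\Big(1+\sum_j\gamma_jY_j(x)\Big)\Big|\le C\rho,\qquad \rho=\sum_j\frac{|\gamma_j|}{vm_j}.$$

*Proof.* Consider one coordinate, with $m$ trials, and put $g=1-p+pz$. The generating functions of $P$ and $PY$ are $g^m$ and $(z-1)g^{m-1}$. The error therefore has generating function $p(z-1)^2g^{m-1}$ if $\gamma=1$, and $(1-p)z^{-1}(z-1)^2g^{m-1}$ if $\gamma=-1$.

By unimodality, the coefficients of $(z-1)g^i$ have $\ell_1$ norm equal to twice the largest binomial probability, which is at most $C(1+vi)^{-1/2}$. Splitting $g^{m-1}$ into two nearly equal factors bounds the error by $C/(vm)$.

In general, the $Y_j$ are independent and centered with variances $1/(vm_j)$. If $\rho\ge1$, the sum in the lemma is at most $2+\sqrt\rho\le3\rho$. If $\rho<1$, replace the coordinates one at a time, using $\mathbb E|1\pm Y_j|\le(1+1/(vm_j))^{1/2}$. This shows that $P(\cdot-\gamma)$ is within $C\rho e^{\rho/2}$ of $P\prod_j(1+\gamma_jY_j)$ in $\ell_1$. Finally, orthogonality gives
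$$\mathbb E\Big(\prod_j(1+\gamma_jY_j)-1-\sum_j\gamma_jY_j\Big)^2\le e^\rho-1-\rho\le\rho^2.\qquad∎$$

### A.2 Proof of Theorem 1

Put $\Lambda_\phi(x)=\sum_t(\phi(t)-\phi(t+1))x_t$, so that $\Lambda_\phi(\mathbf 1_{I_k})=\phi(s_k)-\phi(d_k)$. For a potential, $\Lambda_\phi(x)$ is $x_r$ plus a combination of $x_{-w},\dots,x_0$. In particular,
$$Z:=A_r-\mu=\Lambda_\phi(R)=\sum_k\eta_k\big(\phi(s_k)-\phi(d_k)\big).$$

*Step 1: revealing the remote past.* Call a stay *old* if $s_k\le-w$ and *new* otherwise. Let $\mathcal E^\circ$ be the energy of the new stays, with minimum $\mathcal C^\circ$ attained at a potential $0\le\phi^\circ\le1$. Minimality gives
$$\mathcal E^\circ(\phi^\circ,\psi)=\mathcal C^\circ\quad\text{for every potential }\psi.\tag{A.2}$$
Define
$$Z^\circ=\sum_{k\text{ new}}\eta_k\big(\phi^\circ(s_k)-\phi^\circ(d_k)\big),\qquad\mu^\circ=A_r-Z^\circ,\qquad\sigma_\circ^2=v\mathcal C^\circ .$$
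By (A.2), $\mathbb E ZZ^\circ=v\mathcal C^\circ$, so $\mathbb E(\mu-\mu^\circ)^2=v(\mathcal C-\mathcal C^\circ)$.

Let $\mathcal G$ be generated by the old labels and $(A_t:t\le0)$, and let $\Pi^\circ$ be the law of $A_r$ given $\mathcal G$. Since $Z^\circ$ is $\Lambda_{\phi^\circ}$ applied to the new patients' part of $R$, their census on day $r$ cancels in $\mu^\circ$. Thus $\mu^\circ$ is $\mathcal G$-measurable. We claim that
$$\mathbb E\,d_{\rm TV}\big(\Pi,\mathcal T(\mu,\sigma^2)\big)\le C\Big(w^2/\sigma+\sqrt{1-\mathcal C^\circ/\mathcal C}\Big).\tag{A.3}$$
In proving this we may assume $\mathcal C^\circ\ge\mathcal C/2$.

*Step 2: adding one patient without changing the past.* Form a graph with vertices $-w+1,\dots,0$, a source representing days $1,\dots,r$, and a sink representing later days. Group the new stays by their pair of endpoints and discard loops. This gives at most $3w^2$ edges, directed forward in time.

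Edge $j$ has $m_j\ge1$ stays, of which $X_j$ belong to the hospital. The $X_j$ are independent binomial variables. Given the old labels, knowing the past census is the same as knowing the net outflow of $X$ at each of $-w+1,\dots,0$. Also, $A_r$ is a known number plus the flow of $X$ into the sink.

Let $\nabla_j$ be the drop of $\phi^\circ$ along edge $j$, and put $i_j=m_j\nabla_j/\mathcal C^\circ$. By (A.2), $i$ is conserved at $-w+1,\dots,0$. Taking $\psi=\mathbf 1\{t\le r\}$ in (A.2) shows that it delivers one unit to the sink. It runs from higher to lower potential, so it has no cycles and is a mixture of simple source-to-sink paths that follow its direction. The signed edge indicator $\gamma$ of the random path therefore satisfies $\mathbb E\gamma_j=i_j$ and $\mathbb E|\gamma_j|=|i_j|$.

Average Lemma 7 over $\gamma$. Since $\sum_ji_jY_j=Z^\circ/\sigma_\circ^2$ and $|\nabla_j|\le1$,
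$$\sum_x\Big|\mathbb E_\gamma P(x-\gamma)-P(x)\big(1+Z^\circ(x)/\sigma_\circ^2\big)\Big|\le C\sum_j\frac{|i_j|}{vm_j}\le\frac{Cw^2}{\sigma_\circ^2}.$$
Adding any such $\gamma$ to $X$ preserves the past census and raises $A_r$ by one. Group the vectors $x$ according to the past census and the value of $A_r$. The triangle inequality gives
$$\mathbb E\sum_a\Big|\Pi^\circ(a-1)-\Pi^\circ(a)\big(1+(a-\mu^\circ)/\sigma_\circ^2\big)\Big|\le Cw^2/\sigma_\circ^2 .$$
By Lemma 6, $\mathbb E\,d_{\rm TV}(\Pi^\circ,\mathcal T(\mu^\circ,\sigma_\circ^2))\le Cw^2/\sigma$.

Both $\mathbb E|\mu-\mu^\circ|$ and $\sigma-\sigma_\circ$ are at most $\sqrt{v(\mathcal C-\mathcal C^\circ)}$. So (A.1) proves (A.3) with $\Pi^\circ$ in place of $\Pi$. Now $\Pi$ is the conditional mean of $\Pi^\circ$ given the past census, and $\mu$ is a function of that census. Convexity gives (A.3).

*Step 3: the remote past has little value.* Let $\chi(t)=\min(1,(t+w)^+/w)$. Both $\chi\phi^\circ$ and $\chi^2\phi^\circ$ are potentials. Apply the identity
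$$(\chi_1\phi_1-\chi_2\phi_2)^2=(\phi_1-\phi_2)(\chi_1^2\phi_1-\chi_2^2\phi_2)+\phi_1\phi_2(\chi_1-\chi_2)^2$$
to the values of $\chi$ and $\phi^\circ$ at the endpoints of each new stay. An old stay has $\chi(s_k)=0$, so it contributes at most $(\chi(s_k)-\chi(d_k))^2$ to $\mathcal E(\chi\phi^\circ)$. Therefore
$$\mathcal C\le\mathcal E(\chi\phi^\circ)\le\mathcal E^\circ(\phi^\circ,\chi^2\phi^\circ)+\mathcal E(\chi)=\mathcal C^\circ+\beta_w .$$
Together with (A.3), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Intersect every stay with $[-n,0]$ and discard the empty ones. At most $2M$ of the $m$ lengths change, so $S_m$ changes by at most $2/\tau$. Put $K=pM+\ell$. We may assume $K\ell\le pm$, since otherwise (5.1) is trivial. It suffices to prove
$$\mathbb E\sup_h|\hat Q(h)-vmS_m(h)|\le C\sqrt{pmK\ell}.\tag{A.4}$$
Indeed, if this supremum is $x\le vm/2$, then $\hat Q/\hat Q(0)$ is uniformly within $4x/(vm)$ of $S_m$. Taking positive parts and running minima does not increase that distance. If $x>vm/2$, the same bound holds for $\hat S$ trivially.

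For finitely supported sequences, write $\langle x,y\rangle_h=\sum_tx_t(y_{t+h}-y_{t+h+1})$. Then
$$Q(h):=\langle R,R\rangle_h=\sum_{j,k}\eta_j\eta_k\Gamma_h(j,k),$$
where $\Gamma_h(j,k)=\langle\mathbf 1_{I_j},\mathbf 1_{I_k}\rangle_h$ has the two expressions
$$\Gamma_h(j,k)=\mathbf 1_{I_k}(s_j+h)-\mathbf 1_{I_k}(d_j+h)=\mathbf 1_{I_j}(d_k-h-1)-\mathbf 1_{I_j}(s_k-h-1).$$
The entries lie in $\{0,\pm1\}$, and each row and column has at most $2M$ nonzero entries. Hence
$$\|\Gamma_h\|_{\rm op}\le2M,\qquad\|\Gamma_h\|_F^2\le2mM,$$
also after deleting the diagonal. Each entry has total variation at most 4 as a function of $h$.

The diagonal is $\Gamma_h(k,k)=\mathbf 1\{L_k>h\}$, so its contribution to $Q(h)$ has mean $vmS_m(h)$. Order the stays by decreasing length and apply Doob's inequality. The expected uniform deviation of this contribution is at most $2\sqrt{vm}$.

*Step 1: the off-diagonal part with random signs.* For independent fair signs $\epsilon_k$, we show that
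$$\mathbb E\sup_h\Big|\sum_{j\ne k}\epsilon_j\epsilon_k\Gamma_h(j,k)\Big|\le C\sqrt{mM(1+\log(m/M))}.\tag{A.5}$$
The Hanson–Wright inequality [18] states that, for $B$ with zero diagonal,
$$P\big(|\epsilon^\top B\epsilon|>C(\|B\|_F\sqrt y+\|B\|_{\rm op}\,y)\big)\le2e^{-y}.$$
Let $u(h)=\sum_{0\le g<h}\sum_{j,k}|\Gamma_{g+1}(j,k)-\Gamma_g(j,k)|$. Then $0\le u\le4m^2$ and $\|\Gamma_h-\Gamma_{h'}\|_F^2\le2|u(h)-u(h')|$. For each $i\ge0$, the family of matrices therefore has a Frobenius net of radius $\sqrt2\,2^{-i}M$ with at most $4^{i+1}\tau^2+1$ members. For large $i$ the net is the whole family.

By a union bound, the net at level 0 contributes at most $C(\sqrt{mM\ell}+M\ell)$. The increments from level $i$ to level $i+1$ contribute at most $C2^{-i}M(\ell+i)$. Summing and using $\ell\le\tau$ proves (A.5).

*Step 2: the off-diagonal part with labels.* Cut time into blocks, closing a block as soon as it contains at least $M$ admissions. There are at most $\tau+1$ blocks, and each meets at most $3M$ stays.

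Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $\eta_k$ by $\xi_k-\xi'_k$ can only increase the expected supremum of the off-diagonal part. These differences are fair signs on a subregister that retains each stay independently with probability $2v$.

Let $m'$ and $M'$ be the size and peak of the subregister. Then $\mathbb Em'=2vm$ and $\mathbb EM'\ge2vM$. The blocks give $\mathbb Ee^{M'}\le(\tau+1)e^{6(e-1)vM}$, so $\mathbb EM'\le CK$.

The right side of (A.5) is concave in $(m,M)$, because it is a multiple of $m\,f(M/m)$ for the concave function $f(x)=\sqrt{x(1-\log x)}$ on $[0,1]$. Apply (A.5) to the subregister and use Jensen's inequality again. Together with the diagonal bound, this proves (A.4) with $Q$ in place of $\hat Q$.

*Step 3: the unknown share.* Within a block, $R_t$ is a difference of two partial sums of at most $3M$ of the $\eta_k$. One is taken in order of admission and the other in order of discharge. Bernstein's maximal inequality and a union bound show that $\max_t|R_t|$ has $L^4$ norm at most $C\sqrt{K\ell}$.

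Since $2M\le V\le2m$, the number $y=2\log(V/M)$ is at most $2\ell$. Because $\bar p\in J$,
$$M|\bar p-p|\le|R_{t_*}|+2\sqrt{yA_{t_*}}+y.$$
Thus $U=2\max_t|R_t|+M|\bar p-p|$ has $L^4$ norm at most $C\sqrt{K\ell}$. Summation by parts gives, for all $h$,
$$|\hat Q(h)-Q(h)|=|\bar p-p|\,\big|\langle N,\hat R\rangle_h+\langle R,N\rangle_h\big|\le V|\bar p-p|\,U.$$

If $p\in J$, then $|\bar p-p|\le|\tilde p-p|$. The variable $V(\tilde p-p)$ is a combination of the $\eta_k$ with coefficients in $[-2,2]$, so its second moment is at most $4vm$. By Cauchy–Schwarz, this event contributes at most $C\sqrt{pmK\ell}$.

Okamoto's inequality [19] states that $P(|\sqrt X-\sqrt{pM}|>\sqrt y)\le2e^{-y}$ when $X$ is Binomial$(M,p)$. Hence $P(p\notin J)\le2(M/V)^2$. On that event the error is at most $(V/M)U^2$, so its contribution is at most $CK\ell\le C\sqrt{pmK\ell}$. This proves (A.4). ∎

### A.4 Proof of Theorem 3

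Let $K=\lfloor n^{1/8}\rfloor$ and $\varepsilon=c_0\sqrt{\log n/n}$. The reference law puts masses $(\varepsilon,2\varepsilon,\varepsilon)$ on the lengths $(j-1,j,j+1)$ for each $j\in\{4,8,\dots,4K\}$, and the remaining mass on length 1. Alternative $j$ changes its own triple to $(2\varepsilon,0,2\varepsilon)$. Distinct alternatives are at uniform distance $\varepsilon$. For large $n$, all these laws have mean at most 2 and mass at least $1/2$ at length 1.

The hospital and the rest of the region are independent Poisson systems, each with an admission rate $\theta\ge\sqrt n$. Fix $j$ and one of the systems. For each day $t$, form the following independent group.

- Take $U_0\sim\mathcal P(4\varepsilon\theta)$ patients who are present on days $t+1,\dots,t+j-1$. Each has two fair bits, which decide presence on day $t$ and on day $t+j$. The two bits are independent under the reference law and equal under alternative $j$.
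- Take independent $U_1,U_2\sim\mathcal P(\theta/2)$. Toss $U_1$ fair coins and create a one-day stay on day $t$ for each head. Do the same with $U_2$ coins on day $t+j$.

These groups generate all stays of lengths $j-1,j,j+1$, and one-day stays at rate $\theta/2$. The remaining stays are independent of the groups and have the same law in both models. A group affects the census only through $U_0$ and its counts $Y_1,Y_2$ on days $t$ and $t+j$.

Condition on $U_0,U_1,U_2$. Then $Y_1$ and $Y_2$ are sums of $U_0+U_1$ and $U_0+U_2$ fair bits. They are independent under the reference law and share $U_0$ bits under the alternative. The elementary symmetric polynomials in fair signs form an orthogonal basis for functions of their sum. Expanding the likelihood ratio in these bases gives
$$\chi^2=\sum_{i=1}^{U_0}\frac{\binom{U_0}i^2}{\binom{U_0+U_1}i\binom{U_0+U_2}i}\le\sum_{i=1}^{U_0}\Big(\frac{U_0^2}{(U_0+U_1)(U_0+U_2)}\Big)^i\le\frac{2U_0^2}{(U_1+1)(U_2+1)}.$$
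For the last step, sum the geometric series if $U_0\ge1$ and $U_1+U_2\ge1$. In the other cases the sum equals $U_0$.

Since $\mathbb E(U_1+1)^{-1}\le2/\theta$, one group has Kullback–Leibler divergence at most $128\varepsilon^2+32\varepsilon/\theta$. At most $4n$ groups from the two systems affect the data. Each alternative therefore has divergence at most
$$512c_0^2\log n+128c_0\sqrt{\log n}$$
from the reference law. For small $c_0$ and large $n$, this is below $\frac14\log K$. By Fano's inequality, every rule for identifying the alternative errs with average probability at least $1/2$. The risk is then at least $\varepsilon/4$. ∎

### A.5 Proof of Theorem 4 and Corollary 5

In the upper bounds, constants may depend on $\kappa$, $r$ and the law of $L$, and we may assume that $T$ is large. Put $S(h)=P(L>h)$, $\varepsilon=\sqrt{\log T/T}$ and $m_0=\sum_{t=-n}^0a_t$. Then $m_0\ge T\lambda\ge T^2$.

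Each $N_t$ is a sum of independent indicators with $\mathbb EN_t\le\lambda\mathbb EL$. Each patient admitted on day $r$ contributes 1 to the energy of every potential. Hence $\mathcal C\ge a_r$ and $\sigma^2\ge c\lambda$.

*Step 1: the length-of-stay distribution and the share.* The peak $M$ is attained on day $-n$ or on one of at most $m_0$ admission days. Exponential moments give $\mathbb EM\le C(\lambda+\log m_0)$, so $\mathbb E(1/\tau)\le C/T$. By concavity and $m\ge T^2$, the right side of (5.1) has mean at most $C\varepsilon$.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the $m_0$ stays that begin in $[-n,0]$, gives $\mathbb E\|S_m-S\|_\infty\le C/\sqrt{m_0}+\mathbb E(1/\tau)$. After truncation at $H$, therefore,
$$\mathbb E\|\hat S-S\|_1\le CH\varepsilon+\sum_{h\ge H}S(h).$$

Given the register, $\hat p$ is unbiased with variance $v\sum_k|I_k\cap[-n,0]|^2/(\sum_{t=-n}^0N_t)^2$. The sum of squares has mean at most $m_0\mathbb EL^2+\lambda\mathbb EL^3$, and the denominator is at least $m_0^2$. Thus
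$$\mathbb E(\hat p-p)^2\le C/(T\lambda).\tag{A.6}$$

*Step 2: admissions.* By (A2), $f(z)=\sum_hS(h)z^h=(1-\mathbb Ez^L)/(1-z)$ has no zero in the closed unit disc. By Wiener's lemma, $1/f$ has absolutely summable Taylor coefficients $b_h$. The identity $(1/f)'=-f'/f^2$ shows that $\sum_hh|b_h|<\infty$. Put
$$\zeta=H\varepsilon+\sum_{h\ge H}\big(S(h)+|b_h|\big).$$
Then $\zeta\le H\varepsilon+C/H$. If $L$ is bounded, $f$ is a polynomial and $\zeta\le H\varepsilon+Ce^{-cH}$.

The event $\Omega=\{\|\hat S-S\|_1\|b\|_1\le1/2\}$ has probability at least $1-C\zeta$. On $\Omega$, a Neumann series shows that the convolution inverse $\hat b$ of $\hat S$ satisfies $\|\hat b-b\|_1\le C\|\hat S-S\|_1\le C$.

Let $N'=N\mathbf 1_{[-3H,r]}$. On $[-3H,r]$ we have $\hat a=\hat b*N'$ and $a=b*\mathbb EN$, so
$$\hat a-a=\hat b*(N'-\mathbb EN')+(\hat b-b)*\mathbb EN'+b*(\mathbb EN'-\mathbb EN).$$
Here $\mathbb E\|N'-\mathbb EN'\|_\infty\le C\sqrt{H\lambda}\le C\lambda\zeta$. On $[-2H,r]$, the last term is at most $C\lambda\sum_{h>H}|b_h|$. Hence
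$$\mathbb E\Big[\max_{-2H\le s\le r}|\hat a_s-a_s|;\Omega\Big]\le C\lambda\zeta .$$

*Step 3: the network.* Let $O(t,u)$ count the patients present on both days $t$ and $u$, and let $\hat O$ be its fitted version. For $t\le u$,
$$\mathbb EO(t,u)=\sum_{s\le t}a_sS(u-s),\qquad\hat O(t,u)=\sum_{s\le t}[\hat a_s]^+\hat S(u-s),$$
and $\operatorname{Var}O(t,u)\le C\lambda$. For $t,u$ in $W=\{-w,\dots,0,r\}$, only $s\ge-2H$ contributes to $\hat O$. So $D=\sum_{t,u\in W}|\hat O(t,u)-O(t,u)|$ satisfies
$$\mathbb E[D;\Omega]\le Cw^2\lambda\zeta.\tag{A.7}$$

For potentials and their differences,
$$\mathcal E(\phi,\psi)=\sum_{t,u\in W}\big(\phi(t)-\phi(t+1)\big)\big(\psi(u)-\psi(u+1)\big)O(t,u),$$
and likewise for the fitted energy $\hat{\mathcal E}$. The minimizers $\phi$ and $\hat\phi$ take values in $[0,1]$, so $|\hat{\mathcal C}-\mathcal C|\le D$. This gives
$$|\hat\sigma-\sigma|/\sigma\le C\big(D/\lambda+|\hat p-p|\big).\tag{A.8}$$
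Put $\psi=\hat\phi-\phi$. Minimality gives $\mathcal E(\phi,\psi)=\hat{\mathcal E}(\hat\phi,\psi)=0$, and hence
$$\mathcal E(\psi)=\mathcal E(\hat\phi,\psi)-\hat{\mathcal E}(\hat\phi,\psi)\le2D\|\psi\|_\infty\le2D.\tag{A.9}$$

Next,
$$\hat\mu-\mu=-\Lambda_\psi(R)+(\hat p-p)\Lambda_{\hat\phi}(N).$$
Since $|\Lambda_{\hat\phi}(N)|\le\sum_{t\in W}N_t$, the second term has mean absolute value at most $Cw\sqrt{\lambda/T}$ by (A.6).

In the first term, $\psi$ depends on the labels. However, the vector $(\psi(s_k)-\psi(d_k))_k$ lies in a subspace of dimension at most $w+1$ that is determined by the register. Let $\Xi$ be the norm of the projection of $\eta$ on that subspace. Then $|\Lambda_\psi(R)|\le\Xi\sqrt{\mathcal E(\psi)}$ and $\mathbb E\Xi^2\le w+1$. Combining these bounds with (A.1),
$$\mathbb E\,d_{\rm TV}\big(\hat\Pi,\mathcal T(\mu,\sigma^2)\big)\le Cw^2\zeta+C\,\mathbb E\Big[\min\big(1,\Xi\sqrt{\mathcal E(\psi)/\lambda}\big);\Omega\Big].\tag{A.10}$$

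*Part (a).* Apply Cauchy–Schwarz with (A.7) and (A.9). Since $d_{\rm TV}\le1$, the left side of (A.10) is at most
$$C\sqrt{w^3\zeta}\le C\big(w^{7/2}\sqrt\varepsilon+w^{-1/2}\big).$$
Also $\mathbb E\beta_w\le w^{-2}\lambda(w\,\mathbb EL^2+\mathbb EL^3)\le C\lambda/w$. Theorem 1, applied conditionally on the register, therefore contributes at most $C(w^2/\sqrt T+w^{-1/2})$. This proves (a).

*Part (b).* Let $L\le h_0$. Except with probability $Cwe^{-c\lambda}\le C/T$, every day in $[-w,0]$ begins at least $c\lambda$ stays of each possible length. We work on that event and improve both estimates in (a).

First, $\psi$ vanishes after day 0. From any day in $[-w,0]$, a path of at most $w+1$ edges, each with at least $c\lambda$ stays, leads past day 0. Cauchy–Schwarz gives $\|\psi\|_\infty^2\le Cw\,\mathcal E(\psi)/\lambda$. Then (A.9) yields
$$\sqrt{\mathcal E(\psi)/\lambda}\le C\sqrt w\,D/\lambda .$$
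Hoeffding's inequality in an orthonormal basis gives $\Xi^2\le Cw\log T$ except with probability $1/T$. So (A.10) is at most
$$C/T+Cw^3\zeta\sqrt{\log T}\le C(\log T)^{15}/\sqrt T.$$

Second, we show that $\mathcal C-\mathcal C^\circ\le C\lambda e^{-cw}$, so that (A.3) completes the proof. For $-w<t\le0$, the value $\phi^\circ(t)$ is a weighted average of the values at those points $t\pm h$ that exceed $-w$. Here $h$ ranges over the possible lengths, and each weight is at least $c$.

For $-w<u\le0$, let $\omega(u)$ be the oscillation of $\phi^\circ$ on $(-w,u]$. By the averaging property, the rightmost maximizer and the rightmost minimizer on that interval both lie in $(u-h_0,u]$. By (A2), they are joined by a path with a bounded number of steps $\pm h$. If the positive steps are taken first, the path and its neighbors lie in $(-w,u+h_1]$ for a constant $h_1$.

Suppose that $u+h_1\le0$, and let $g=\phi^\circ-\min_{(-w,u+h_1]}\phi^\circ$. The averaging property along the path gives $\min_{(-w,u]}g\ge c\max_{(-w,u]}g$. Hence
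$$\omega(u)\le(1-c)\,\omega(u+h_1),$$
and iteration gives $\omega(-w+h_0)\le Ce^{-cw}$.

Now set $\phi^\circ(t)=\phi^\circ(-w+1)$ for $t\le-w$, which leaves $\mathcal E^\circ$ unchanged. At most $h_0\lambda$ old stays have $d_k>-w$, and each adds at most $\omega(-w+h_0)^2$ to the energy. This proves the bound on $\mathcal C-\mathcal C^\circ$, and hence (b).

*Part (c).* Here $T=n+1$, the oracle law is Binomial$(\lambda,p)$, and the data are a function of $T\lambda$ labels. Compare $p=1/2$ with $p'=1/2-1/(8\sqrt{T\lambda})$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation.

For $q\in[p',p]$, Stirling's formula shows that the derivative in $q$ of $P(\text{Binomial}(\lambda,q)\ge\lceil\lambda/2\rceil)$ is at least $c\sqrt\lambda$. The two oracle laws are therefore at distance at least $c/\sqrt T$. Le Cam's two-point bound proves (c). ∎

*Proof of Corollary 5.* By (a), $d_{\rm TV}(\Pi,\hat\Pi)\to0$ in probability. By (A.6)–(A.8), $\hat\sigma/\sigma\to1$, so $\hat\sigma\to\infty$. The Poisson local limit theorem gives three facts:

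- $\hat\Pi(\hat I)\to1-\delta$.
- Any set of $\hat\Pi$-probability at least $1-\delta-o(1)$ has at least $(1-o(1))|\hat I|$ points.
- Enlarging $\hat I$ about its center by any fixed factor greater than 1 gives limiting probability above $1-\delta$.

Convergence in total variation transfers all three facts to $\Pi$. ∎

## References

1. L. Yang, T. Zhang, P. Glynn, D. Scheinker. The development and deployment of a model for hospital-level COVID-19 associated patient demand intervals from consistent estimators (DICE). arXiv:2011.09377 (2020).
2. S. Eick, W. Massey, W. Whitt. The physics of the $M_t/G/\infty$ queue. *Oper. Res.* 41 (1993).
3. P. Glynn, W. Whitt. A new view of the heavy-traffic limit theorem for infinite-server queues. *Adv. Appl. Probab.* 23 (1991).
4. W. Whitt. Dynamic staffing in a telephone call center aiming to immediately answer all calls. *Oper. Res. Lett.* 24 (1999).
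5. N. Sonenberg, V. Volodina, P. Challenor, J. Smith. Using infinite server queues with partial information for occupancy prediction. arXiv:2302.11395 (2023).
6. M. Rave, G. Kauermann. The Skellam distribution revisited: estimating the unobserved incoming and outgoing ICU COVID-19 patients on a regional level in Germany. arXiv:2305.15301 (2023).
7. J. Pickands, R. Stine. Estimation for an $M/G/\infty$ queue with incomplete information. *Biometrika* 84 (1997).
8. N. Bingham, S. Pitts. Non-parametric estimation for the $M/G/\infty$ queue. *Ann. Inst. Statist. Math.* 51 (1999).
9. A. Goldenshluger. Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076 (2015).
10. A. Goldenshluger, D. Koops. Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. arXiv:1805.10353 (2018).
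11. M. Elowitz, A. Levine, E. Siggia, P. Swain. Stochastic gene expression in a single cell. *Science* 297 (2002).
12. Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.* 91 (1996).
13. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press (2016).
14. A. Barbour, L. Holst, S. Janson. *Poisson Approximation*. Oxford University Press (1992).
15. A. Röllin. Translated Poisson approximation using exchangeable pair couplings. *Ann. Appl. Probab.* 17 (2007).
16. P. Dey, G. Terlov. Stein's method for conditional central limit theorem. *Ann. Probab.* 51 (2023).
17. J. Birch. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* 33 (1962).
18. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).
19. M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10 (1959).
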